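\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf An Elementary Proof of the Limit Theorem for the Log Probability Weighted Moment Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent
\textbf{Abstract:}
We give a short proof of the asymptotic representation, stated by Caeiro and Prata Gomes, of the Hill and the Log Probability Weighted Moment estimators of a positive extreme value index. The first estimator is an average over the top observations, and the second is an average over pairs of them. Both bias terms therefore follow from dominated convergence and Chebyshev's inequality, with no limit theory for linear functions of order statistics and no uniform second order expansion. The proof covers every intermediate level and every second order parameter $\rho\le0$, and it provides an exactly normal leading term. We also deduce the result for extreme quantiles, and show that it needs an extra condition when $\rho=0$.\par}

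\section{Introduction}
Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) random variables (r.v.'s) with distribution function $F$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. Write $U(t):=\inf\{x:F(x)\ge1-1/t\}$, $t>1$. The right tail of $F$ is heavy, with extreme value index (EVI) $\gamma>0$, when $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$, for all $x>0$. The basic example is a Pareto-type tail,
\begin{equation}\label{pareto}
1-F(x)\sim(x/C)^{-1/\gamma},\qquad x\to\infty,\quad C>0.
\end{equation}
Inference on the tail uses the observations above $X_{n-k:n}$, at an intermediate level $k=k_n$:
\begin{equation}\label{inter}
k\to\infty\quad\text{and}\quad k/n\to0,\qquad n\to\infty.
\end{equation}
The usual estimators of $\gamma$ (Hill, 1975) and of the extreme quantile $q_p:=U(1/p)$ (Weissman, 1978) are
\begin{equation}\label{hill}
\hat\gamma^H_{k,n}:=\frac1k\sum_{i=1}^k\ln\frac{X_{n-i+1:n}}{X_{n-k:n}}
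\quad\text{and}\quad
\hat W^H_{k,n}(p):=X_{n-k:n}\Big(\frac k{np}\Big)^{\hat\gamma^H_{k,n}}.
\end{equation}

Caeiro and Prata Gomes (2014) proposed the Pareto Log Probability Weighted Moment (PLPWM) estimators as an alternative. Their main result, Theorem 3.1, expands the Hill and PLPWM EVI-estimators into a normal term and a bias term. Their proof refers to de Haan and Peng (1998) for the first estimator, and to limit theorems for linear functions of order statistics for the second. (Their introduction mentions weakly dependent data, but the proof is for i.i.d.\ samples, as here.) For other weighted versions of the Hill estimator, see Cs\"org\H{o} \emph{et al.} (1985), Beirlant \emph{et al.} (2002) and Caeiro \emph{et al.} (2021).

In Section 2 we write the PLPWM estimator as an average over pairs. In Section 3 we use that form to prove the theorem for both estimators at once, deduce the result for quantiles, and compare the argument with earlier ones. Section 4 contains an example with $\rho=0$, and Section 5 some conclusions.

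\section{The PLPWM Estimators as Averages over Pairs}
For $2\le k<n$, the PLPWM EVI-estimator is
\begin{equation}\label{plpwm}
\hat\gamma^{PLPWM}_{k,n}:=\frac1k\sum_{i=1}^kg_{i,k}\ln X_{n-i+1:n},\qquad g_{i,k}:=2-4\,\frac{i-1}{k-1}.
\end{equation}
For any real numbers $x_1,\dots,x_k$,
\begin{equation}\label{pairs}
\frac1k\sum_{i=1}^kg_{i,k}\,x_i
=\binom k2^{-1}\sum_{i<j}(x_i-x_j)
=\binom k2^{-1}\sum_{i=1}^{k-1}i(k-i)(x_i-x_{i+1}).
\end{equation}
Indeed, in the middle sum $x_i$ is added $k-i$ times and subtracted $i-1$ times, and the gap $x_i-x_{i+1}$ is spanned by $i(k-i)$ pairs. So \eqref{plpwm} is Gini's mean difference of the $k$ largest log-observations. The link between that statistic and probability weighted moments is classical (Hosking, 1990).

Put $c_n:=k/(np)$ and $D_{k,n}:=\frac1k\sum_{i=1}^k(1-g_{i,k})\ln X_{n-i+1:n}$. Any EVI-estimator $\hat\gamma^\bullet_{k,n}$ gives two quantile estimators,
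\[
\hat W^\bullet_{k,n}(p):=X_{n-k:n}\,c_n^{\hat\gamma^\bullet_{k,n}}
\quad\text{and}\quad
\hat Q^\bullet_{k,n}(p):=e^{D_{k,n}}\,c_n^{\hat\gamma^\bullet_{k,n}},
\]
and $\hat Q^{PLPWM}_{k,n}(p)$ is the PLPWM quantile estimator. Directly from the definitions,
\begin{equation}\label{QW}
\ln\hat Q^\bullet_{k,n}(p)-\ln\hat W^\bullet_{k,n}(p)=\hat\gamma^H_{k,n}-\hat\gamma^{PLPWM}_{k,n}.
\end{equation}

\section{Asymptotic Results}
\subsection{Limiting Distribution of the Estimators}
We assume the second order condition
\begin{equation}\label{soc}
\lim_{t\to\infty}\frac{\ln U(tx)-\ln U(t)-\gamma\ln x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0,
\end{equation}
where $|A|$ is regularly varying with index $\rho\le0$, and the limit is $\ln x$ if $\rho=0$. As usual, $A$ has constant sign near infinity; this is no restriction (Remark \ref{sign}). Besides textbook probability, we use two classical facts.
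\begin{itemize}
\item \emph{Karamata's uniform convergence theorem} (Bingham \emph{et al.}, 1987, Theorems 1.2.1 and 1.5.2). If $f$ is positive and measurable, and $f(tx)/f(t)\to x^\rho$ for each $x>0$, then the convergence is uniform on compact subsets of $(0,\infty)$.
\item \emph{R\'enyi's representation} (R\'enyi, 1953). If $T_1\ge\dots\ge T_n$ is an ordered i.i.d.\ standard exponential sample and $T_{n+1}:=0$, then the r.v.'s $\xi_i:=i(T_i-T_{i+1})$, $1\le i\le n$, are i.i.d.\ standard exponential.
\end{itemize}
Relations with $o_p$ or $O_p$ terms are understood on events whose probability tends to one, such as $\{X_{n-k:n}>0\}$.

\begin{theorem}[Caeiro and Prata Gomes, 2014]\label{main}
Assume \eqref{inter} and \eqref{soc}, and let $\bullet$ stand for $H$ or $PLPWM$. There are standard normal r.v.'s $Z_k^\bullet$ such that
\begin{equation}\label{rep}
\hat\gamma^\bullet_{k,n}\overset d=\gamma+\frac{\sigma_\bullet Z_k^\bullet}{\sqrt k}+b_\bullet A(n/k)(1+o_p(1)),
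\end{equation}
with
\[
\sigma_H=\gamma,\quad b_H=\frac1{1-\rho},\qquad
\sigma_{PLPWM}=\frac{2\gamma}{\sqrt3},\quad b_{PLPWM}=\frac2{(1-\rho)(2-\rho)}.
\]
In particular, $\sqrt k(\hat\gamma^\bullet_{k,n}-\gamma)\overset d\to N(\lambda b_\bullet,\sigma_\bullet^2)$ whenever $\sqrt kA(n/k)\to\lambda\in\mathbb R$.
\end{theorem}

\begin{proof}
Put $h(s):=\ln U(e^s)-\gamma s$ and $a(s):=A(e^s)$. Condition \eqref{soc} says that, for each $x$,
\[
\Delta_s(x):=\frac{h(s+x)-h(s)}{a(s)}\longrightarrow\psi(x):=\int_0^xe^{\rho y}\,dy,\qquad s\to\infty.
\]

\emph{Step 1: a rough bound.} Fix $\theta>\rho$. Since $0\le\psi\le3$ on $[0,3]$, the Lebesgue measure of $G_s:=\{y\in[0,3]:|\Delta_s(y)|\le4\}$ tends to $3$. Using also Karamata's theorem, choose $s_0$ such that, for $s\ge s_0$, this measure exceeds $2$, $|a(s+1)|\le e^\theta|a(s)|$, and $|a(s+x)|\le2|a(s)|$ for all $x\in[0,1]$.

Let $s\ge s_0$ and $x\in[0,1]$. The subsets $G_s$ and $x+G_{s+x}$ of $[0,4]$ must share a point $y$. Going from $s$ to $s+x$ through $s+y$ gives
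\[
|h(s+x)-h(s)|\le4|a(s)|+4|a(s+x)|\le12|a(s)|.
\]
Cutting a longer interval at $s+1,s+2,\dots$, we obtain
\begin{equation}\label{bound}
|\Delta_s(x)|\le12\sum_{j=0}^{\lfloor x\rfloor}e^{\theta j},\qquad s\ge s_0,\ x\ge0.
\end{equation}
In this proof we take $\theta=1/4$, so that $|\Delta_s(x)|\le Ke^{x/4}$ for a constant $K$.

\medskip
\emph{Step 2: an exact decomposition.} We may take $X_{n-i+1:n}=U(e^{T_i})$, with $T_i$ as in R\'enyi's representation. Let $T:=T_{k+1}=\sum_{i=k+1}^n\xi_i/i$ and $s_n:=\ln(n/k)$. The r.v.\ $T$ has mean $s_n+O(1/k)$ and variance at most $1/k$. Hence $T\overset p\to\infty$,
\begin{equation}\label{thr}
T-s_n=O_p(k^{-1/2}),\qquad\text{and}\qquad a(T)/A(n/k)\overset p\to1,
\end{equation}
the last relation by Karamata's theorem. Now insert
\[
\ln X_{n-i+1:n}-\ln X_{n-k:n}=\gamma(T_i-T)+a(T)\,\Delta_T(T_i-T)
\]
in \eqref{hill} and \eqref{plpwm}. By \eqref{pairs},
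\begin{equation}\label{dec}
\hat\gamma^\bullet_{k,n}=\gamma\sum_{i=1}^kw_i\xi_i+a(T)R,
\end{equation}
where
\begin{align*}
H:&\quad w_i=\frac1k,& R&=\frac1k\sum_{i=1}^k\Delta_T(T_i-T),\\
PLPWM:&\quad w_i=\frac{2(k-i)}{k(k-1)},& R&=\binom k2^{-1}\sum_{i<j\le k}\big\{\Delta_T(T_i-T)-\Delta_T(T_j-T)\big\}.
\end{align*}

\emph{Step 3: the bias term.} The excesses $T_i-T=\sum_{j=i}^k\xi_j/j$, $i\le k$, are independent of $T$. By R\'enyi's representation for size $k$, they are distributed as the ordered values of i.i.d.\ standard exponential r.v.'s $E_1,\dots,E_k$. A sum over all points, or over all pairs, can be taken before the sample is ordered. So, given $T=s\ge s_0$, $R$ is distributed as the average of the terms
\[
\Delta_s(E_i),\qquad\text{respectively}\qquad
\Delta_s\big(\max(E_i,E_j)\big)-\Delta_s\big(\min(E_i,E_j)\big),\quad i<j.
\]
These are bounded in absolute value by $Ke^{E_i/4}$, respectively $K(e^{E_i/4}+e^{E_j/4})$, and both bounds have second moment at most $8K^2$.

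The common mean $m(s)$ of the terms does not depend on $k$, and dominated convergence gives its limit as $s\to\infty$. For $H$, the limit is $\mathbb E\,\psi(E_1)=1/(1-\rho)=b_H$. For $PLPWM$, the minimum $M$ of a pair is exponential with mean $1/2$, and the maximum is $M+E$, with $E$ standard exponential and independent of $M$. The limit is then
\[
\mathbb E\{\psi(M+E)-\psi(M)\}=\mathbb E\,e^{\rho M}\ \mathbb E\,\psi(E)=\frac2{2-\rho}\cdot\frac1{1-\rho}=b_{PLPWM}.
\]
Terms with no common index are independent, and each term shares an index with a fraction at most $4/k$ of the terms. The variance of their average is therefore at most $32K^2/k$, and
\[
\mathbb E\{(R-b_\bullet)^2\mid T=s\}\le32K^2/k+(m(s)-b_\bullet)^2,\qquad s\ge s_0.
\]
Since $k\to\infty$ and $T\overset p\to\infty$, Chebyshev's inequality gives $R\overset p\to b_\bullet$. With \eqref{thr}, we get $a(T)R=b_\bullet A(n/k)(1+o_p(1))$.

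\medskip
\emph{Step 4: the normal term.} We have $\sum w_i=1$ and $0\le w_i\le2/k$. Also, $k\sum w_i^2$ equals $1$ for $H$, and equals $\frac{2(2k-1)}{3(k-1)}\to\frac43$ for $PLPWM$. Thus
\[
\gamma\sum_{i=1}^k w_i\xi_i=\gamma+\frac{\sigma_\bullet S_k}{\sqrt k},\qquad
S_k:=\sum_{i=1}^kv_i(\xi_i-1),\quad v_i:=\frac{\gamma\sqrt k\,w_i}{\sigma_\bullet},
\]
with $\sum v_i^2\to1$ and $\max v_i\to0$. By Lyapunov's central limit theorem, $S_k\overset d\to N(0,1)$. This proves \eqref{rep} with $S_k$ in place of $Z_k^\bullet$, and so also the last assertion of the theorem.

It remains to replace $S_k$ by an exactly normal r.v. As $\sum_{i<j}v_i^2v_j^2\to1/2$, the characteristic function of $S_k$ has modulus
\[
\prod_{i=1}^k(1+v_i^2u^2)^{-1/2}\le(1+u^4/3)^{-1/2},\qquad u\in\mathbb R,
\]
for large $k$. This bound is integrable, so by Fourier inversion the density $f_k$ of $S_k$ tends pointwise to the standard normal density $\varphi$. Let $Z_k^\bullet:=S_k$ with conditional probability $\min\{1,\varphi(S_k)/f_k(S_k)\}$, and otherwise draw $Z_k^\bullet$ from the density proportional to $(\varphi-f_k)^+$. Then $Z_k^\bullet$ is standard normal, and $\mathbb P(Z_k^\bullet=S_k)\ge\int\min(f_k,\varphi)\to1$. The error made by the replacement is zero with probability tending to one, so it is $o_p(|A(n/k)|)$.
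\end{proof}

\begin{remark}\label{sign}
The constant sign of $A$ follows from the other assumptions. For large $s$, $a(s)$ has the sign of $h(s+1)-h(s)$, so this sign is measurable. For fixed $x$,
\[
\frac{a(s+x)}{a(s)}=\frac{\Delta_s(x+1)-\Delta_s(x)}{\Delta_{s+x}(1)}\longrightarrow e^{\rho x}>0.
\]
Hence $2+\operatorname{sgn}A$ is slowly varying. It takes only the values $1$ and $3$, so by Karamata's theorem it is eventually constant.
\end{remark}

We now turn to the quantile estimators. Theorem 3.2 of Caeiro and Prata Gomes (2014) states relation \eqref{quant} below, in distribution, without excluding $\rho=0$, although its proof divides by $\rho$. The next theorem says exactly when the relation holds.

\begin{theorem}\label{thq}
Assume \eqref{inter}, \eqref{soc}, $\sqrt kA(n/k)\to\lambda\in\mathbb R$, $c_n\to\infty$ and $\ln c_n=o(\sqrt k)$. Let $\hat\gamma^\bullet_{k,n}$ be any EVI-estimator that satisfies \eqref{rep} for some $\sigma_\bullet>0$ and $b_\bullet\in\mathbb R$, and let $\hat q$ be $\hat W^\bullet_{k,n}(p)$ or $\hat Q^\bullet_{k,n}(p)$. If $\rho<0$, then
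\begin{equation}\label{quant}
\frac{\sqrt k}{\ln c_n}\Big(\frac{\hat q}{q_p}-1\Big)=\sqrt k\,(\hat\gamma^\bullet_{k,n}-\gamma)(1+o_p(1)).
\end{equation}
If $\rho=0$, then \eqref{quant} holds if and only if
\[
\delta_n:=\frac{\sqrt k}{\ln c_n}\,\ln\frac{q_p}{c_n^\gamma\,U(n/k)}\longrightarrow0.
\]
\end{theorem}

\begin{proof}
By \eqref{thr}, and by \eqref{bound} at $s=\min(T,s_n)$,
\[
\ln\frac{X_{n-k:n}}{U(n/k)}=\gamma(T-s_n)+h(T)-h(s_n)=O_p\big(k^{-1/2}+|A(n/k)|\big)=O_p(k^{-1/2}).
\]
By Theorem \ref{main}, the difference \eqref{QW} is also $O_p(k^{-1/2})$. So, for both choices of $\hat q$,
\begin{equation}\label{logq}
\frac{\sqrt k}{\ln c_n}\,\ln\frac{\hat q}{q_p}=\sqrt k\,(\hat\gamma^\bullet_{k,n}-\gamma)-\delta_n+o_p(1).
\end{equation}
Since $\ln c_n=o(\sqrt k)$, the left sides of \eqref{quant} and \eqref{logq} differ by $o_p(1)$ as soon as one of them is $O_p(1)$.

If $\delta_n\to0$, then \eqref{quant} follows, because the normal limit of $\sqrt k(\hat\gamma^\bullet_{k,n}-\gamma)$ has no atom at zero. Conversely, if \eqref{quant} holds, even only in distribution, then the left side of \eqref{logq} has that same normal limit, which forces $\delta_n\to0$. Finally,
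\[
\delta_n=\sqrt kA(n/k)\,\Delta_{s_n}(\ln c_n)/\ln c_n.
\]
For $\rho<0$, the bound \eqref{bound} with $\theta=\rho/2$ shows that $\Delta_{s_n}(\ln c_n)$ is bounded, so $\delta_n\to0$.
\end{proof}

\subsection{Comparison with Earlier Proofs}
The original proof of Theorem \ref{main} is brief in print, but it depends on four substantial results.
\begin{enumerate}
\item The expansion of the Hill estimator (de Haan and Peng, 1998). Here it is proved together with the PLPWM case.
\item A central limit theorem for linear functions of order statistics (David and Nagaraja, 2003). Here the leading term is a sum of independent r.v.'s.
\item A law of large numbers for such functions. Here it is enough to count overlapping pairs.
\item A uniform version of \eqref{soc}, which is needed to apply that condition at $k$ random points at once. It is left implicit there; the standard tool is the inequality of Drees (1998), see de Haan and Ferreira (2006, Theorem B.2.18). Here the limit in $s$ is taken inside a single expectation that does not involve $k$, so the rough bound of Step 1 suffices.
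\end{enumerate}

The other approaches known to us use more. The theory of kernel estimators (Cs\"org\H{o} \emph{et al.}, 1985) rests on weighted Brownian approximations. The exponential regression approach (Beirlant \emph{et al.}, 2002) first expands all the scaled log-spacings, with uniform control of sums of the remainders. The short representation of the Hill estimator in Boucheron and Thomas (2015) assumes a von Mises condition, whereas \eqref{soc} allows $U$ to have jumps.

The separate devices in our proof are known. Conditioning on the threshold is standard for averages over single excesses, such as the Hill estimator; see, e.g., Segers (2001). The variance bound is the elementary one for U-statistics (Hoeffding, 1948), and Ben-Hamou \emph{et al.} (2023) use such bounds for probability weighted moments. Step 1 is the classical measure argument for uniform convergence, followed by a Potter-type bound (Bingham \emph{et al.}, 1987, Chapters 1 and 3). Step 4 ends with the usual local limit argument and maximal coupling. Klar (2023) averages a different kernel over pairs of top observations. The work closest in structure is Oorschot \emph{et al.} (2022), who also split a U-statistic into its value under the limit model and a remainder U-statistic that carries the bias. Their kernels have growing degree, and they assume $\rho<0$ and a twice differentiable $U$. Our contribution is to combine these devices, through \eqref{pairs}, into a complete proof under \eqref{soc} alone.

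\section{An Example with $\rho=0$}
Consider the model $U(t)=t^\gamma\exp(-1/\ln t)$, $t>1$, which satisfies \eqref{pareto} with $C=1$. Here $h(s)=-1/s$. With $A(t)=(\ln t)^{-2}$ we get $\Delta_s(x)=sx/(s+x)\to x$, so \eqref{soc} holds with $\rho=0$, and $b_H=b_{PLPWM}=1$.

Take $k=\lfloor(\ln n)^4\rfloor$ and $p=1/n$, so that $c_n=k$. The assumptions of Theorem \ref{thq} hold with $\lambda=1$, but
\[
\delta_n=\frac{\sqrt k}{\ln(n/k)\,\ln n}\longrightarrow1.
\]
For both EVI-estimators, the right side of \eqref{quant} tends in distribution to $N(1,\sigma_\bullet^2)$, by Theorem \ref{main}. By \eqref{logq}, the left side tends to $N(0,\sigma_\bullet^2)$. The extrapolation error cancels the bias of the EVI-estimator, and \eqref{quant} fails.

\section{Some Conclusions}
\begin{itemize}
\item Given the threshold, the Hill and PLPWM estimators are averages over the points and over the pairs of an i.i.d.\ sample. One mean and one variance bound then give the bias term, for all $\gamma>0$, all $\rho\le0$ and all intermediate $k$.
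\item The leading r.v.\ in \eqref{rep} can be taken exactly normal, as the theorem states, even though the natural choice $S_k$ is only asymptotically normal.
\item The quantile estimators inherit the limit law of the EVI-estimator when $\rho<0$. When $\rho=0$, they do so if and only if $\delta_n\to0$.
\end{itemize}

\end{document}
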